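# Multiple Testing Regularisation of Large Correlation Matrices in the Presence of Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple testing (MT) estimator of Bailey, Pesaran and Smith requires the $N$ observed series to have a sparse correlation matrix. This paper allows the series to contain up to $T/2$ latent factors with unrestricted magnitudes and time paths, where $T$ is the sample size. The errors are serially independent and sub-Gaussian, have variances bounded away from zero, and each depends on at most $m$ units. Let $h$ be the largest leverage of the loadings and $\ell=\ln\max(N,T)$. When $m(h+\ell/N)$ is small, we estimate the error correlation matrix at the spectral norm rate $m(\sqrt\ell+h\sqrt{mN})/\sqrt T$. For $2\le m\le\sqrt N$, $\ln N=o(T)$ and $\ln T=O(\ln N)$, the factor-free rate $m\sqrt{\ln N/T}$ is uniformly attainable if and only if $h=O(\sqrt{\ln N/(mN)})$. A weaker upper bound allows common volatility, including multivariate $t$ errors.

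**JEL classification:** C13, C38, C55.

**Keywords:** sparse correlation matrices, multiple testing, thresholding, weak factors, minimax rates.

## 1 Introduction

Portfolio choice, panel regression and network analysis all call for estimates of large correlation matrices, often from fewer periods than there are series. Thresholding is the usual remedy when each row has at most $m$ non-zero elements. Its theory was developed by Bickel and Levina (2008) and Cai and Liu (2011), and its optimality by Cai and Zhou (2012).

Bailey, Pesaran and Smith (2019, BPS) take the threshold to be $c_p(N)/\sqrt T$, where $c_p(N)$ is a multiple testing critical value. They establish consistency in the spectral and Frobenius norms, and support recovery. The benchmark spectral rate is $mc_p(N)/\sqrt T\asymp m\sqrt{\ln N/T}$, which we call the MT rate.

In economic data, sparsity is usually plausible only after latent factors have been removed. With a fixed number of pervasive factors, Fan, Liao and Mincheva (2013) obtain the rate $m(\sqrt{\ln N/T}+N^{-1/2})$ for the error covariance matrix. Weaker factors are studied by Wang and Fan (2017), Farnè and Montanari (2020) and Bai and Ng (2023), under lower bounds on the factor eigenvalues.

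The closest work to ours is Shah, Frot, Thanei and Meinshausen (2020), whose singular vector projection copes with a wide range of factor strengths. For strong factors, their entrywise bound contains a term of order $hN/T$, where $h$ is the largest leverage of the loadings. It therefore yields the MT rate only for $h=O(\sqrt{T\ln N}/N)$.

This paper extends the spectral norm theorem of BPS to data with latent factors, and finds how far the extension can go. Under Assumptions 1 and 2 below, with constant volatility and at most $T/2$ factors, we obtain three results.

1. For $T\le2N/m$, a filter applied before testing reduces the entrywise cost of the factors to order $h\sqrt{mN/T}$. For bounded $m$ this improves on $hN/T$ by a factor of order $\sqrt{N/T}$. No eigenvalue gap or estimate of the number of factors is needed.
2. For larger $T$ and small $m(h+\ell/N)$, a multi-stage estimator attains the same bound. No term like $m/\sqrt N$ remains.
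3. For $2\le m\le\sqrt N$ and $\ln N=o(T)$, no estimator attains the MT rate uniformly once $h$ is of larger order than $\sqrt{\ln N/(mN)}$.

Evenly spread loadings on $r$ factors have $h\asymp r/N$. The MT rate then survives a number of factors of order $\min\{T,\sqrt{N\ln N/m}\}$. Our conditions on the factors are weak, but several of the papers above allow more general errors, for example serially dependent ones.

Several ingredients have precedents. Leverage is the incoherence measure of low-rank plus sparse decomposition (Chandrasekaran et al., 2011). Shrinking leading singular values to remove confounding appears in Ćevid, Bühlmann and Meinshausen (2020). Alternating between a low-rank and a sparse or diagonal fit follows Netrapalli et al. (2014) and Zhang, Cai and Wu (2022). The proofs use leave-out arguments as in Abbe et al. (2020), the eigenvector identity of Davis and Kahan (1970), graph colouring as in Janson (2004), and the second moment method for dense alternatives as in Ingster, Tsybakov and Verzelen (2010).

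Section 2 presents the estimators and their properties, and Section 3 concludes. Technical lemmas are in Appendix A and the proofs of the theorems in Appendix B.

**Notation.** The spectral, Frobenius and largest-element norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The matrix $A_+$ is $A$ with its negative eigenvalues replaced by zero, $\preceq$ is the semidefinite order, and $\iota_i$ is the $i$th coordinate vector. We take $N,T\ge3$ and $\ell=\ln\max(N,T)$. Positive constants $C,c,C_0,C_1,C_2$ depend only on $K$ in Assumption 1, and $C,c$ may change between occurrences.

## 2 Regularising the correlation matrix of a panel with latent factors

Consider

$$x_{it}=\mu_i+\beta_i'f_t+e_{it},\qquad e_{it}=\tau_tu_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}$$

**Assumption 1.** The vectors $(u_{1t},\dots,u_{Nt})'$ are independent over $t$, with mean zero, covariance matrix $\Sigma=(\sigma_{ij})$ and correlation matrix $R=(\rho_{ij})$. For some $K\ge8$, $\sigma_{ii}\ge1/K$ and $\mathbb E\exp(u_{it}^2/K)\le2$. There are neighbourhoods $\mathcal N_i\ni i$ of size at most $m$, with $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$. For every $t$ and every set of units $J$, the collection $(u_{it})_{i\in J}$ is independent of $(u_{kt})_{k\notin\cup_{i\in J}\mathcal N_i}$.

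**Assumption 2.** The $\mu_i,\beta_i,f_t,\tau_t$ are non-random, and $T^{-1}\sum_t\tau_t^2=1$.

Random factors and volatilities that are independent of the $u_{it}$ are covered by conditioning. For Gaussian $u_{it}$, the neighbourhood condition just says that $R$ has at most $m$ non-zero elements per row. Thus (1) includes Gaussian and multivariate $t$ errors, the two families in the experiments of BPS. It does not include every distribution allowed by their bivariate conditions.

Let $P$ be the orthogonal projection on the column space of $(\beta_1,\dots,\beta_N)'$, and set

$$r=\operatorname{rank}P,\qquad h=\max_iP_{ii},\qquad \nu=1+\max_t|\tau_t^2-1|,\qquad \kappa=T^{-1}\sum_t\tau_t^4 .$$

Then $r\le Nh$ and $1\le\kappa\le\nu$. Rescaling a factor does not change $h$. Constant volatility corresponds to $\nu=\kappa=1$.

Let $n=T-1$, and let $H$ be a $T\times n$ matrix whose orthonormal columns are orthogonal to the vector of ones. Define the demeaned series $y_i=H'(x_{i1},\dots,x_{iT})'$ and $Y=(y_1,\dots,y_N)'$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $p_1,\dots,p_n$ be the eigenvalues and orthonormal eigenvectors of $Y'Y$. For a bandwidth $b>0$, define

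$$W=\sum_{a=1}^n\frac{b}{\max(\lambda_a-\lambda_n,\,b)}\,p_ap_a',\qquad 
\hat\rho_{ij}=\frac{y_i'Wy_j}{\sqrt{(y_i'Wy_i)(y_j'Wy_j)}}, \tag{2}$$

with $0/0=0$. The *filtered MT estimator* $\tilde R$ has unit diagonal and off-diagonal elements

$$\tilde\rho_{ij}=\hat\rho_{ij}\,1\{|\hat\rho_{ij}|>c_p(N)/\sqrt T\},\qquad c_p(N)=\Phi^{-1}\!\Big(1-\frac{p}{2f(N)}\Big).$$

As in BPS, $p$ is a significance level and $f(N)$ an increasing function. We write $\hat\rho^{\,\circ}_{ij}$ and $\tilde R^\circ$ for the infeasible sample correlations and MT estimator computed from the $e_{it}$.

Subtracting $\lambda_n$ in (2) is what produces the gain. With constant volatility and $mT\le N$, the eigenvalues due to the errors lie near $\operatorname{tr}\Sigma\asymp N$, but their spread is only $O(\sqrt{mNT})$. The filter acts on the scale of this spread.

### 2.1 Theoretical properties of the filtered MT estimator

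For a sufficiently large $C_0$, let

$$b_0=C_0\big[(\nu-1)N+\nu(\sqrt{mNT}+mT)\big],\qquad 
\Delta=\frac{bh+\nu\sqrt{(r+\ell)\ell}}{T}.$$

**Theorem 1 (Comparison with the infeasible correlations).** *Suppose that Assumptions 1 and 2 hold and $\kappa r\le T/2$. With probability at least $1-e^{-2\ell}$, simultaneously for all $b\ge b_0$,*

$$\max_{i,j}|\hat\rho_{ij}-\hat\rho^{\,\circ}_{ij}|\le C\Delta,\qquad 
\max_{i,j}|\hat\rho^{\,\circ}_{ij}-\rho_{ij}|\le C\Big(\sqrt{\frac{\kappa\ell}T}+\frac{\nu\ell}T\Big). \tag{3}$$

*If $r=0$ and $\nu\ell\le T$, then on the same event $W=I$, so that $\tilde R$ is the estimator of BPS.*

**Theorem 2 (Convergence and support recovery).** *Under the conditions of Theorem 1, let $b\ge b_0$. Suppose that $\vartheta=c_p(N)/\sqrt T\ge C(\sqrt{\kappa\ell/T}+\Delta)$ for a sufficiently large $C$. With probability at least $1-e^{-2\ell}$, every zero of $R$ is a zero of $\tilde R$, and*

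$$\|\tilde R-R\|\le2m\vartheta,\qquad\|\tilde R-R\|_F\le2\sqrt{mN}\,\vartheta .$$

*If all non-zero $|\rho_{ij}|$ exceed $2\vartheta$, then on the same event the support is recovered exactly and $\|\tilde R-\tilde R^\circ\|\le Cm\Delta$. With or without this last condition, $\mathbb E\|\tilde R-R\|\le2m\vartheta+2/T$.*

**Remark 1.** Suppose $\nu=1$ and $\ell\le T\le2N/m$, and put

$$g=\sqrt\ell+h\sqrt{mN}.$$

Taking $b=b_0$ gives $\Delta\le Cg/\sqrt T$. With $c_p(N)$ a large constant multiple of $g$, Theorem 2 yields

$$\|\tilde R-R\|\le C\,\frac{m(\sqrt\ell+h\sqrt{mN})}{\sqrt T}. \tag{4}$$

If $h=O(\sqrt{\ln N/(mN)})$, this is the MT rate, and $f(N)=N^\delta$ with a large fixed $\delta$ suffices.

**Remark 2.** With few factors, the bandwidth can be chosen within a wide range. Let $r$ be fixed, $h=O(1/N)$ and $mT\le N$, and let the errors be multivariate $t$ with $v>4$ degrees of freedom. Then $\kappa=O_p(1)$ and $\nu=O_p(T^{2/v})$. Any $b=NT^a$ with $2/v<a<1/2$ exceeds $b_0$ with probability tending to one. If $\ell=o(T^{1/2-2/v})$, then $\sqrt T\max_{ij}|\hat\rho_{ij}-\hat\rho^{\,\circ}_{ij}|=o_p(1)$.

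### 2.2 Long panels

When $T\gg N/m$, the quantity $\Delta$ contains a term $mh$ that does not decrease with $T$. We remove it by subtracting an estimate of $\Sigma$ before extracting the factors. In this subsection $h$ may be any known upper bound on the leverages.

Cut from the sample as many consecutive disjoint blocks as will fit, of lengths $n_k+1$, where $n_k=4^k\lceil N/m\rceil$ and $k=0,\dots,k^*$. Let $Y_k$ be the $N\times n_k$ matrix of demeaned series from block $k$. Start from $\Sigma_{-1}=0$ and $\epsilon_{-1}=K$, and set

$$\epsilon_k=C_2g/\sqrt{n_k},\qquad b_k=C_1\big(\sqrt{mNn_k}+mn_k\epsilon_{k-1}\big),$$

$$\hat\Sigma_k=n_k^{-1}\big[Y_kY_k'-(Y_kY_k'-n_k\Sigma_{k-1}-b_kI)_+\big].$$

Obtain $\Sigma_k$ from $\hat\Sigma_k$ by setting to zero the off-diagonal elements of absolute value at most $\epsilon_k/2$. Let $\check R$ be $\Sigma_{k^*}$ rescaled to have unit diagonal, or $I$ if a diagonal element is not positive.

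**Theorem 3 (Convergence in long panels).** *There are constants $C_1,C_2,c$ with the following property. If Assumptions 1 and 2 hold, $\nu=1$, $T\ge2N/m$ and $m(h+\ell/N)\le c$, then $\check R$ satisfies the bound in (4) with probability at least $1-e^{-2\ell}$.*

### 2.3 Sharpness of the leverage condition

Let $\mathcal G(m,h)$ be the class of models (1) with $\nu=1$, Gaussian errors, $1\le\sigma_{ii}\le3$, at most one factor and leverages at most $h$. We further require $R$ to have at most $m$ non-zero elements per row, with all non-zero off-diagonal elements in $[1/4,2/3]$.

**Theorem 4 (Lower bound).** *There are absolute constants $c,N_0$ such that, for $N\ge N_0$, $2\le m\le\sqrt N$, $0\le h\le1$ and every estimator $\bar R$,*

$$\sup_{\mathcal G(m,h)}\Pr\left(\|\bar R-R\|\ge c\,m\min\Big\{1,\sqrt{\frac{\ln N+h\sqrt{mN\ln N}}{T}}\Big\}\right)\ge\frac14 .$$

The case $h=0$ shows that the logarithm in the MT rate is needed even when the non-zero correlations are bounded away from zero.

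**Corollary 1.** *Let $N,T\to\infty$ with $K$ fixed, $2\le m\le\sqrt N$, $\ln N=o(T)$ and $\ln T=O(\ln N)$. Consider all models that satisfy Assumptions 1 and 2 with $\nu=1$, $r\le T/2$ and leverages at most $h$. Some estimator has spectral norm error $O_p(m\sqrt{\ln N/T})$ uniformly over these models if and only if*

$$h=O\Big(\sqrt{\frac{\ln N}{mN}}\Big).$$

## 3 Concluding remarks

In the setting of Corollary 1, whether the MT rate survives latent factors of arbitrary magnitude is decided by the leverage of the loadings.

Three questions remain open. Above the threshold, our upper bound is linear in $h$ while the lower bound grows like $\sqrt h$, so the exact rate there is not determined. The threshold is shown to be sharp only under constant volatility. Finally, the tuning that attains it uses bounds on $K$, $m$ and $h$, and we do not provide a data-driven choice.

## Appendix A Technical lemmas

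### A.1 Statement of technical lemmas

Write $u_i=(u_{i1},\dots,u_{iT})'$ and $U=(u_1,\dots,u_N)'$.

**Lemma 1.** *Under Assumption 1, each of the following holds with probability at least $1-e^{-20\ell}$, for given units $k,l$ and given non-random matrices. The same is true, with $\ell$ unchanged, for any block of periods.*

*(a) For symmetric $M$ and arbitrary $A$,*

$$|u_k'Mu_l-\sigma_{kl}\operatorname{tr}M|\le C(\sqrt\ell\|M\|_F+\ell\|M\|),\qquad\|Au_k\|\le C(\|A\|_F+\sqrt\ell\|A\|).$$

*(b) If $O$ has $d$ orthonormal columns, then $\|O'U'UO-(\operatorname{tr}\Sigma)I\|\le C[\sqrt{mN(d+\ell)}+m(d+\ell)]$.*

*(c) $\|PU\|^2\le Cm(T+r+\ell)$.*

*(d) If $\ell\le N/m\le T$, then $\|UU'-T\Sigma\|\le C\sqrt{mNT}$.*

Split $y_i=s_i+\varepsilon_i$ into its factor and error parts, and correspondingly $Y=S+E$. Since $PS=S$,

$$s_ks_k'\preceq h\,S'S\quad\text{for all }k. \tag{A.1}$$

Let $w(x)=b/\max(x,b)$. For a set of units $J$, define

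$$G_J=\sum_{k\notin J}y_ky_k',\qquad A_J=G_J-\lambda_nI,\qquad W_J=w(A_J),$$

so that $W=W_\emptyset$. Let $Q_{J,a}$ be the projection on the leading $a$ eigenvectors of $G_J$, chosen as a measurable function of $G_J$. The next two lemmas are deterministic.

**Lemma 2.** *Suppose that $r<n$ and that, for some $\gamma,V>0$,*

$$\|E'E-(\operatorname{tr}\Sigma)I\|\le\gamma,\quad\|PE\|^2\le\gamma,\quad\max_k\|\varepsilon_k\|^2\le V\le\gamma/m,\quad b\ge40\gamma,\quad10bh\le V. \tag{A.2}$$

*If $|J|\le3m$, then $A_J$ has at most $r$ eigenvalues above $3\gamma$, and for all $k$*

$$s_k'W_Js_k\le5bh,\qquad y_k'W_Jy_k\le3V.$$

**Lemma 3.** *Suppose in addition that $\|Q_{J,r}\varepsilon_k\|^2\le\zeta$ whenever $J$ is a union of at most three neighbourhoods and contains $\mathcal N_k$. Then, for $J=\mathcal N_i\cup\mathcal N_j$ and all $k,l$,*

$$|y_k'(W-W_J)y_l|\le480\,\frac{mV}{b}\,(bh+\zeta).$$

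**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, $\nu=1$ and $m(h+\ell/N)\le1/4$. Let $Y$ be formed from a block of $n+1$ periods, with $n\ge N/m$. Let $\Sigma_*$ be non-random and symmetric, with $(\Sigma_*)_{ij}=0$ for $j\notin\mathcal N_i$ and $\|\Sigma_*-\Sigma\|_{\max}\le\epsilon$. Put $b=C_1(\sqrt{mNn}+mn\epsilon)$ for a sufficiently large $C_1$. With probability at least $1-e^{-3\ell}$,*

$$\Big\|\frac{YY'-(YY'-n\Sigma_*-bI)_+}{n}-\Sigma\Big\|_{\max}\le C\Big[\frac g{\sqrt n}+m\Big(h+\frac\ell N\Big)\epsilon\Big].$$

### A.2 Proofs of lemmas

**Proof of Lemma 1.** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent centred coordinates with sub-Gaussian norms at most $C$, then

$$|\xi'M\xi-\mathbb E\xi'M\xi|\le C(\sqrt z\|M\|_F+z\|M\|)$$

with probability at least $1-2e^{-z}$. Applying this to $u_k\pm u_l$ gives the first bound in (a). Taking $M=A'A$ gives the second.

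The neighbourhood graph has degree at most $m-1$, so the units can be divided into $m$ classes with no two neighbours in the same class. Within a class $J$, all the $u_{it}$ are independent. We also use Bernstein's inequality and the existence of a $1/4$-net of size $9^d$ on the unit sphere of $\mathbb R^d$ (Vershynin, 2018, Chapters 2 and 4).

For (b), fix a unit vector $v$. The variables $(u_i'Ov)^2-\sigma_{ii}$, $i\in J$, are independent, centred and sub-exponential. Bernstein's inequality, with a union bound over the net and the classes, bounds the contribution of each class by $C[\sqrt{|J|(d+\ell)}+d+\ell]$. Sum over classes, using $\sum_J\sqrt{|J|}\le\sqrt{mN}$.

For (c), let $a$ and $v$ be unit vectors. The sub-Gaussian norm of $a'Uv$ is at most $C\sum_J\|a_J\|\le C\sqrt m$. Take nets in the range of $P$ and in $\mathbb R^T$.

For (d), refine the partition into at most $2m$ classes of size at most $\lceil N/m\rceil$. For unit vectors $a,\tilde a$, each supported on one class, $a'(UU'-T\Sigma)\tilde a$ is a sum of $T$ independent centred variables of bounded sub-exponential norm. Hence every block of $UU'-T\Sigma$ has norm at most $C\sqrt{TN/m}$. The whole matrix has norm at most $2m$ times this. ∎

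**Proof of Lemma 2.** We have $Y'Y=Y'PY+E'(I-P)E$. The first term is positive semidefinite of rank at most $r$. The eigenvalues of the second lie in $[\operatorname{tr}\Sigma-2\gamma,\operatorname{tr}\Sigma+\gamma]$, and hence so do $\lambda_{r+1},\dots,\lambda_n$. Since $A_J\preceq A_\emptyset$, the eigenvalue claim follows.

It also follows that $Y'PY\preceq A_\emptyset+3\gamma I$. As $S=PY-PE$,

$$S'S\preceq2A_\emptyset+8\gamma I .$$

By (A.1) and (A.2),

$$A_\emptyset-A_J=\sum_{k\in J}y_ky_k'\preceq6mh\,S'S+6\gamma I,\qquad mh\le1/400 .$$

Combining these displays gives $S'S\preceq4A_J+40\gamma I\preceq5bW_J^{-1}$. By (A.1), $s_k'W_Js_k\le5bh$. Finally, $y_k'W_Jy_k\le10bh+2V\le3V$. ∎

**Proof of Lemma 3.** Let $J$ be empty or a union of at most two neighbourhoods. Let $\Pi_J$ be the spectral projection of $A_J$ on $(b,\infty)$, and put

$$\Theta_J=\max_k\|W_J^{1/2}\Pi_Jy_k\|^2 .$$

We first show that

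$$\Theta_J\le40bh+8\zeta. \tag{A.3}$$

Fix $k$, and set $J'=J\cup\mathcal N_k$ and $\bar Q=I-Q_{J',r}$. Let $p$ be a unit eigenvector of $A_J$ with eigenvalue $\alpha>b$. Let $q$ be a unit eigenvector of $A_{J'}$ in the range of $\bar Q$, with eigenvalue $\alpha'\le3\gamma$. Then

$$(\alpha-\alpha')\,p'q=\sum_{l\in J'\setminus J}(p'y_l)(y_l'q),\qquad\alpha-\alpha'\ge b/2 .$$

By Lemma 2, $\|\bar Qy_l\|^2\le y_l'W_{J'}y_l\le3V$. Square the identity, apply the Cauchy–Schwarz inequality, multiply by $w(\alpha)$ and sum over $p$ and $q$. This gives

$$\|W_J^{1/2}\Pi_J\bar Q\|_F^2\le4b^{-2}(m\Theta_J)(3mV).$$

Therefore $\|W_J^{1/2}\Pi_J\bar Q\varepsilon_k\|^2\le12(\gamma/b)^2\Theta_J\le\Theta_J/4$. Writing $y_k=s_k+Q_{J',r}\varepsilon_k+\bar Q\varepsilon_k$ and maximising over $k$, we obtain

$$\sqrt{\Theta_J}\le\sqrt{5bh}+\sqrt\zeta+\tfrac12\sqrt{\Theta_J},$$

which proves (A.3).

Now let $J=\mathcal N_i\cup\mathcal N_j$, and let $(\alpha,p)$ and $(\alpha',q)$ range over all eigenpairs of $A_\emptyset$ and $A_J$. We have

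$$p'(W-W_J)q=[w(\alpha)-w(\alpha')]\,p'q,\qquad(\alpha-\alpha')\,p'q=\sum_{a\in J}(p'y_a)(y_a'q),$$

$$|w(\alpha)-w(\alpha')|\le b^{-1}w(\alpha)w(\alpha')\,|\alpha-\alpha'|\,\big[1\{\alpha>b\}+1\{\alpha'>b\}\big].$$

Hence $|y_k'(W-W_J)y_l|$ is at most

$$\frac1b\sum_{a\in J}\sum_{p,q}\big[1\{\alpha>b\}+1\{\alpha'>b\}\big]\;w(\alpha)|y_k'p|\,|p'y_a|\;\cdot\;w(\alpha')|y_a'q|\,|q'y_l| .$$

By the Cauchy–Schwarz inequality and Lemma 2, this is at most $(2m/b)(3V)(\Theta_\emptyset+\Theta_J)$. The result follows from (A.3). ∎

**Proof of Lemma 4.** Put $\gamma=b/10$ and $\bar h=2(h+\ell/N)$. The assumptions give $m\bar h\le1/2$, $\ell\le N/m\le n$ and $m(r+\ell)\le N\le\sqrt{mNn}$.

Let the columns of $O$ be an orthonormal basis of the row space of $S$. The matrix $\Xi=H(I-OO')H'$ is a non-random projection, and $I-\Xi$ has rank at most $r+1$. Define

$$L=YOO'Y',\qquad Z=U\Xi U'-n\Sigma_*,\qquad M=YY'-n\Sigma_*=L+Z .$$

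*Step 1: probability bounds.* Lemma 1 gives, for all $i$,

$$\|U(I-\Xi)\|^2\le CN,\quad\|(I-\Xi)u_i\|^2\le C(r+\ell),\quad\|u_i\|^2\le Cn,\quad\|UU'-n\Sigma\|\le C\sqrt{mNn},$$

$$\|U\Xi U'-n\Sigma\|_{\max}\le C(\sqrt{n\ell}+r). \tag{A.4}$$

Since $\|\Sigma\|\le Km$, we also have $\|U\|^2\le Cmn$.

Let $M^{(i)}$ be the principal submatrix of $M$ outside $\mathcal N_i$. Let $Q_i$ and $\bar Q_i$ project on its leading $r$ eigenvectors and on its remaining eigenvectors, all extended by zeros. Let $z_i$ be $Z\iota_i$ with its coordinates in $\mathcal N_i$ set to zero.

Then $z_i=U^{(i)}\Xi u_i$, where $U^{(i)}$ is $U$ with the rows in $\mathcal N_i$ set to zero. The pair $(U^{(i)},Q_i)$ is independent of $u_i$. Lemma 1(a), applied conditionally, gives $\|z_i\|^2\le CNn$ and $\|Q_iz_i\|^2\le Cmn(r+\ell)$. For large $C_1$ we conclude that

$$\|Z\|\le\gamma,\qquad\sum_{k\in\mathcal N_i}|Z_{ki}|\le\gamma,\qquad\sqrt m\,\|z_i\|\le\gamma,\qquad\|Q_iz_i\|\le\gamma\sqrt{\bar h}. \tag{A.5}$$

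Since $\Xi HO=0$, the first two bounds of this step and (A.1) imply, for every vector $a$,

$$|\iota_i'YOa|\le\sqrt h\,\|YOa\|+C(\sqrt{hN}+\sqrt{r+\ell})\|a\| .$$

Taking $a=O'Y'v$ yields

$$(\iota_i'Lv)^2\le\bar h\,(\|Lv\|^2+\gamma\,v'Lv)\quad\text{for all }v. \tag{A.6}$$

By a union bound, all of this holds with probability at least $1-e^{-3\ell}$. The remaining steps are deterministic.

*Step 2: leverage of the extracted directions.* Let $\Pi$ be the spectral projection of $M$ on $(b,\infty)$, and let $\theta=\max_i\|\Pi\iota_i\|$. Fix $i$ and write $J=\mathcal N_i$.

Because $L\succeq0$ has rank at most $r$, the eigenvalues of $M^{(i)}$ on the range of $\bar Q_i$ lie in $[-\gamma,\gamma]$. A unit vector $v$ in that range therefore has $\|(Lv)_{J^c}\|\le2\gamma$ and $v'Lv\le2\gamma$. Summing (A.6) over $J$ gives $\|(Lv)_J\|^2\le6\gamma^2$, so that $\|(Mv)_J\|\le4\gamma$.

For eigenpairs $(\alpha,p)$ of $M$ and $(\alpha',q)$ of $M^{(i)}$, we have $(\alpha-\alpha')p'q=p_J'(Mq)_J$. It follows that

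$$\|\Pi\bar Q_i\|_F^2\le(9\gamma)^{-2}(4\gamma)^2m\theta^2\le m\theta^2 .$$

Split $Z\iota_i$ into its part on $J$, $Q_iz_i$ and $\bar Q_iz_i$. By (A.5),

$$\|\Pi Z\iota_i\|\le2\gamma\theta+\gamma\sqrt{\bar h}.$$

A unit vector in the range of $\Pi$ can be written as $Mv$, with $v$ in that range, $\|v\|\le1/b$ and $\|Lv\|\le1.1$. By (A.6),

$$|\iota_i'Mv|\le1.2\sqrt{\bar h}+\|\Pi Z\iota_i\|/b\le1.3\sqrt{\bar h}+0.2\,\theta .$$

Maximising over such vectors and over $i$ gives

$$\theta\le2\sqrt{\bar h},\qquad\max_i\|\Pi Z\iota_i\|\le5\gamma\sqrt{\bar h}. \tag{A.7}$$

*Step 3: the entrywise error.* With $\bar\Pi=I-\Pi$,

$$L-(M-bI)_+=b\Pi-\Pi Z-Z\Pi+\Pi Z\Pi+\bar\Pi L\bar\Pi .$$

By (A.7), the elements of the first four terms are at most $C\gamma\bar h$ in absolute value.

For the last term, $\|L\bar\Pi\|\le11\gamma$, so (A.6) gives $\|\bar\Pi L\iota_i\|\le12\gamma\sqrt{\bar h}$. As $\Pi$ commutes with $M$, we have $L\bar\Pi=\bar\Pi L+Z\Pi-\Pi Z$. Thus $v=\bar\Pi\iota_i$ satisfies $\|Lv\|\le19\gamma\sqrt{\bar h}$. By (A.6) and (A.7),

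$$v'Lv=\iota_i'Lv-(\Pi\iota_i)'Lv\le57\gamma\bar h+\sqrt{\gamma\bar h\;v'Lv}.$$

Hence the diagonal elements of the positive semidefinite matrix $\bar\Pi L\bar\Pi$ are at most $C\gamma\bar h$. The same bound then holds for all its elements in absolute value.

Finally, $YY'=L+U\Xi U'$. The result follows from (A.4), because $r\le h\sqrt{mNn}$ and $(\ell/N)\sqrt{mN}\le\sqrt\ell$. ∎

## Appendix B Proofs of theorems

**Proof of Theorem 1.** Both bounds in (3) are trivial if $\nu\ell>T$, so assume $\nu\ell\le T$. Let $D=\operatorname{diag}(\tau_t)$ and $\Omega=H'D^2H$. Then

$$\varepsilon_k=H'Du_k,\qquad\operatorname{tr}\Omega=n,\qquad\|\Omega-I\|\le\nu-1,\qquad\|\Omega\|_F^2\le\kappa T .$$

Lemma 1(a) gives, for all $k,l$,

$$|\varepsilon_k'\varepsilon_l-n\sigma_{kl}|\le C(\sqrt{\kappa T\ell}+\nu\ell). \tag{B.1}$$

This implies the second bound in (3), and $\|\varepsilon_k\|^2\le V:=CT$. Also,

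$$E'E-(\operatorname{tr}\Sigma)I=H'D[U'U-(\operatorname{tr}\Sigma)I]DH+(\operatorname{tr}\Sigma)(\Omega-I).$$

By Lemma 1(b) and (c), the first four conditions in (A.2) therefore hold with $\gamma=b_0/40$, when $C_0$ is large. If $r=0$ the fifth is automatic, and Lemma 2 gives $W=I$.

Let $J$ be a union of at most three neighbourhoods that contains $\mathcal N_k\cup\mathcal N_l$. Then $G_J$ is independent of $(u_k,u_l)$. For $0\le a\le r$, Lemma 1(a) applied conditionally gives

$$|\varepsilon_k'Q_{J,a}\varepsilon_l-\sigma_{kl}\operatorname{tr}(\Omega Q_{J,a})|\le C\nu\sqrt{(r+\ell)\ell}, \tag{B.2}$$

$$|s_k'(I-Q_{J,a})\varepsilon_l|\le C\sqrt{\nu\ell}\,\|(I-Q_{J,a})s_k\|, \tag{B.3}$$

and $\|Q_{J,r}\varepsilon_k\|^2\le\zeta:=C\nu(r+\ell)$. Fewer than $e^{12\ell}$ bounds have been used, so they hold jointly with probability at least $1-e^{-2\ell}$. None involves $b$. We work on this event.

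Fix $b\ge b_0$. We may assume that $\Delta$ is below a small constant, since otherwise the first bound in (3) is trivial. Then $10bh\le V$ and $T\ge9$, and (B.1) gives $\|\varepsilon_k\|^2\ge T/(2K)$.

Fix $i,j$, let $J=\mathcal N_i\cup\mathcal N_j$, and let $k,l\in\{i,j\}$. Since $r\le Nh$ and $b\ge\nu(\sqrt{mNT}+mT)$, Lemma 3 gives

$$|y_k'(W-W_J)y_l|\le C\frac{mT}b\,[bh+\nu(r+\ell)]\le C(bh+\ell). \tag{B.4}$$

By Lemma 2, the eigenvalues of $W_J$ satisfy $0<w_1\le\dots\le w_{r+1}=\dots=w_n=1$. With $w_0=0$,

$$W_J=\sum_{a=0}^r(w_{a+1}-w_a)(I-Q_{J,a}).$$

This is a convex combination, so (B.2) and (B.3) can be averaged even though the weights depend on all the data. Put $d=\operatorname{tr}[\Omega(I-W_J)]$. Using Jensen's inequality and Lemma 2,

$$|\varepsilon_k'(I-W_J)\varepsilon_l-\sigma_{kl}d|\le C\nu\sqrt{(r+\ell)\ell},\qquad|s_k'W_J\varepsilon_l|\le C\sqrt{\nu\ell\,bh},\qquad|s_k'W_Js_l|\le5bh .$$

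Together with (B.4), these give

$$|y_k'Wy_l-\varepsilon_k'\varepsilon_l+\sigma_{kl}d|\le CT\Delta .$$

Now $0\le d\le\|\Omega\|_F\sqrt r\le\sqrt{\kappa Tr}\le T/\sqrt2\le4n/5$. By (B.1), replacing $\sigma_{kl}$ with $\varepsilon_k'\varepsilon_l/n$ adds an error of at most $C(\kappa\sqrt{r\ell}+\nu\ell)\le CT\Delta$. Hence

$$|y_k'Wy_l-(1-d/n)\,\varepsilon_k'\varepsilon_l|\le CT\Delta,\qquad k,l\in\{i,j\}.$$

The factor $1-d/n\ge1/5$ is the same for the three quadratic forms in $\hat\rho_{ij}$, and it cancels from the ratio. As $\|\varepsilon_k\|^2\ge T/(2K)$, we obtain $|\hat\rho_{ij}-\hat\rho^{\,\circ}_{ij}|\le C\Delta$. ∎

**Proof of Theorem 2.** On the event of Theorem 1, both $\hat\rho_{ij}$ and $\hat\rho^{\,\circ}_{ij}$ are within $\vartheta$ of $\rho_{ij}$. Every zero is therefore estimated as zero, and every other element has error at most $2\vartheta$. There are at most $m$ such elements per row, which gives the two norm bounds.

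If all non-zero $|\rho_{ij}|$ exceed $2\vartheta$, both estimators retain exactly those elements. Each row of $\tilde R-\tilde R^\circ$ then has absolute sum at most $Cm\Delta$.

Outside the event, $\|\tilde R-R\|\le2N$. This contributes at most $2Ne^{-2\ell}\le2/T$ to the expectation. ∎

**Proof of Theorem 3.** We show by induction that $\Sigma_k$ vanishes wherever $\Sigma$ does, and that $\|\Sigma_k-\Sigma\|_{\max}\le\epsilon_k$. This is true for $k=-1$.

Block $k$ is independent of $\Sigma_{k-1}$. By Lemma 4, with conditional probability at least $1-e^{-3\ell}$,

$$\|\hat\Sigma_k-\Sigma\|_{\max}\le C\big[g/\sqrt{n_k}+m(h+\ell/N)\epsilon_{k-1}\big].$$

For $k=0$ we have $m(h+\ell/N)\le\sqrt2\,g/\sqrt{n_0}$, and for $k\ge1$ we have $\epsilon_{k-1}=2\epsilon_k$. Choosing first $C_2$ large and then $c$ small makes the right side at most $\epsilon_k/2$. Thresholding completes the induction step.

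There are at most $T\le e^\ell$ blocks, so the total failure probability is at most $e^{-2\ell}$. By maximality of $k^*$, $n_{k^*}\ge T/11$. For small $c$, we also have $\epsilon_{k^*}\le C_2(\sqrt c+c)\le1/(2K)$. Rescaling to unit diagonal thus leaves errors of at most $Cg/\sqrt T$, in at most $m$ positions per row. ∎

**Proof of Theorem 4.** Let $q=\lfloor m/2\rfloor$ and $d=\lfloor N/(3q)\rfloor$. Then $q\ge m/3$, $qd\ge N/6$ and $d\ge\sqrt N/3$. Let $0<a\le1/2$, to be chosen below.

*Step 1: the error correlations.* Consider a base panel of $d$ pairs of series and $d$ single series. Under the null hypothesis there is no factor, and all errors are independent standard normal. Under alternative $j$, the errors of pair $j$ instead have variances $1-a/2$ and covariance $-a/2$.

To form the observed panel, copy each base series $q$ times. Add an independent standard normal series to each copy. For each pair, add a further standard normal series shared by its $2q$ copies. Fill the remaining $N-3qd$ units with independent standard normal series.

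The resulting error variances and correlations meet the conditions of $\mathcal G(m,h)$. On a $q\times q$ block, the correlation is $1/3$ under the null and $(1-a/2)/(3-a/2)$ under alternative $j$. Therefore

$$\|R_j-R_0\|\ge qa/9. \tag{B.5}$$

The passage from the base panel to the observed panel is the same under every hypothesis, so it cannot increase total variation distance. It suffices to bound that distance for the base panel, with $j$ drawn uniformly. Let $\Lambda$ be the likelihood ratio of this mixture to the null, and let $c_1$ be a small absolute constant.

*Step 2: the case $h<\sqrt{\ln N/(mN)}$.* Use no factor, and take $a^2=c_1\min(1,\ln N/T)$. Only the normalised sum of pair $j$ changes in law, from variance $1$ to $1-a$. For large $N$,

$$\mathbb E_0\Lambda^2\le1+d^{-1}(1-a^2)^{-T/2}\le1+d^{-1}N^{c_1}\le1.01 .$$

The total variation distance is therefore below $1/2$.

*Step 3: the case $h\ge\sqrt{\ln N/(mN)}$.* Take

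$$a^2=c_1\min\big(1,\,h\sqrt{mN\ln N}/T\big),\qquad\delta^2=a/(dqh).$$

Under alternative $j$, add a factor with path $f\sim N(0,I_T)$. Its loadings are $\sqrt{a/2}$ on both members of pair $j$, zero on the other pairs, and $\pm\delta$ on the single series, with independent uniform signs. In the observed panel the leverages are at most $\max\{h/2,1/(qd)\}$, which is at most $h$ for large $N$.

The factor restores the covariance matrix of pair $j$ to the identity, so the pairs have exactly their null distribution. Let $v_j\in\mathbb R^T$ be the sum of pair $j$ divided by $\sqrt2$. Given the pairs and $j$, we have $f=\sqrt a\,v_j+\sqrt{1-a}\,\xi$, with $\xi\sim N(0,I_T)$. Writing $z_1,\dots,z_d$ for the single series,

$$\Lambda=\mathbb E_{j,\xi}\prod_{k=1}^de^{-\delta^2\|f\|^2/2}\cosh(\delta z_k'f).$$

Define $\bar\Lambda\le\Lambda$ by inserting $1\{\|f\|^2\le20T\}$ in this expectation. Markov's inequality gives $\mathbb E_0\bar\Lambda\ge0.95$.

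Let $f_1,f_2$ arise from two independent draws of $(j,\xi)$ with the same pairs, and put $\eta=d\delta^4$. Integrating out the $z_k$ gives $\cosh(\delta^2f_1'f_2)^d$, so

$$\mathbb E_0\bar\Lambda^2\le\mathbb E\big[1\{\|f_1\|^2\le20T\}\exp\{\eta(f_1'f_2)^2/2\}\big].$$

Given the two indices, $f_2=\varrho f_1+\sqrt{1-\varrho^2}\,\tilde\xi$, where $\varrho=a\,1\{j_1=j_2\}$ and $\tilde\xi$ is standard normal and independent of $f_1$. Since $(f_1'f_2)^2/2\le\varrho^2\|f_1\|^4+(f_1'\tilde\xi)^2$,

$$\mathbb E_0\bar\Lambda^2\le(1-40\eta T)^{-1/2}\big[1+d^{-1}\exp(400\,\eta a^2T^2)\big],$$

provided that $40\eta T<1$. Now $\eta\le18a^2/(mNh^2)$, so $\eta T\le18c_1$ and $\eta a^2T^2\le18c_1^2\ln N$. For small $c_1$ and large $N$, it follows that $\mathbb E_0\bar\Lambda^2\le1.01$. The total variation distance is then

$$\mathbb E_0(1-\Lambda)_+\le\mathbb E_0|1-\bar\Lambda|\le\sqrt{0.11}<1/2 .$$

*Step 4: conclusion.* In both cases, the two error probabilities of any test sum to at least $1/2$. Apply this to the test that rejects when $\|\bar R-R_0\|\ge qa/18$. By (B.5), the event $\|\bar R-R\|\ge qa/18$ has probability at least $1/4$, either under the null or for some fixed index, signs and factor path. In both cases

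$$a^2\ge\frac{c_1}2\min\Big\{1,\frac{\ln N+h\sqrt{mN\ln N}}T\Big\},$$

and the theorem follows. ∎

**Proof of Corollary 1.** If $h=O(\sqrt{\ln N/(mN)})$, then $g=O(\sqrt{\ln N})$ and $m(h+\ell/N)\to0$. Use (4) when $T<2N/m$, and Theorem 3 otherwise.

Conversely, suppose that $x=h\sqrt{mN/\ln N}\to\infty$ along a subsequence. The bound in Theorem 4 divided by the MT rate equals $c\min\{\sqrt{T/\ln N},\sqrt{1+x}\}$, which diverges. ∎

## References

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics* 48.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235.

Bailey, N., Pesaran, M. H. and Smith, L. V. (2019). A multiple testing approach to the regularisation of large sample correlation matrices. *Journal of Econometrics* 208, 507–534.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

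Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association* 106.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research* 21.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization* 21.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75.

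Farnè, M. and Montanari, A. (2020). A large covariance matrix estimator under intermediate spikiness regimes. *Journal of Multivariate Analysis* 176.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms* 24.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. *Advances in Neural Information Processing Systems* 27.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Shah, R. D., Frot, B., Thanei, G.-A. and Meinshausen, N. (2020). Right singular vector projection graphs: fast high dimensional covariance matrix estimation under latent confounding. *Journal of the Royal Statistical Society B* 82.

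Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Annals of Statistics* 45.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics* 50.
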